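# Tree Approximation for hp-Adaptivity within $1+\varepsilon$ of the Best at Nearly Linear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider hp-adaptive approximation on an infinite binary tree. The total error is a sum of nonnegative local errors that do not increase with the order, and $\sigma_n$ is the best error of complexity $n$. For subadditive lowest order errors, an algorithm of Binev attains the bound $\frac{2N-1}{N-n+1}\sigma_n$, $n\le N$, with complexity $N$, at a cost that can be quadratic in $N$. We prove, without subadditivity, that for prescribed $N$ and $\varepsilon$ a deterministic algorithm finds an approximation of complexity at most $N$ and error at most $(1+\varepsilon)\sigma_N$ in $\mathcal O(N(\varepsilon^{-1}\log N)^c)$ operations. Here $c$ is a large absolute constant, and evaluating a local error counts as one operation. The starting point is a simple incremental algorithm with the bound $\frac{N}{N-n+1}\sigma_n$. For prescribed $N$, this bound is reached with $\mathcal O(N\log N)$ evaluations. Lower bounds for deterministic algorithms complement these results.

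**Keywords:** hp-adaptivity, tree based algorithms, near-best approximation, approximation schemes.

**MSC numbers:** 41A15, 65D15, 65Y20, 68W25.

## 1 Introduction

An hp-adaptive method can spend a degree of freedom either on subdividing a cell or on raising the order of the approximation on it. The benefit of either decision may become visible only after many further ones. This paper studies how close to the best distribution of $N$ degrees of freedom one can get while inspecting only about $N$ local errors.

The cells are the nodes of an infinite binary tree with root $\mathcal R$, and $\Delta',\Delta''$ denote the children of $\Delta$. All other trees of cells are finite and full, and $\mathcal L(T)$ is the set of leaves of $T$. For each node $\Delta$ and each order $p\ge1$ there is a local error $e_p(\Delta)\in[0,\infty)$. Our only assumption is

$$e_p(\Delta)\ge e_{p+1}(\Delta). \tag{1.1}$$

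A *partition* $S$ of $\Delta$ is a tree $T$ rooted at $\Delta$ together with an order $p(\ell)\ge1$ for each leaf $\ell$. Its complexity and its error are

$$|S|:=\sum_{\ell\in\mathcal L(T)}p(\ell),\qquad \mathcal E(S):=\sum_{\ell\in\mathcal L(T)}e_{p(\ell)}(\ell).$$

We say that $S$ *lies in* a tree $H$ if $T\subset H$, and we write $S_\nabla$ for the partition that $S$ induces on a node $\nabla\in T$. Unless another node is named, trees and partitions are rooted at $\mathcal R$. The best error of complexity $n$ is

$$\sigma_n:=\min_{|S|\le n}\mathcal E(S).$$

The *cost* of an algorithm is its number of operations. An evaluation of some $e_p(\Delta)$, a move in the tree, and an arithmetic operation or comparison on real numbers each count as one.

This framework is due to Binev [2], who builds on the h-adaptive algorithms of Binev and DeVore [3]. For a tree $\mathcal T$, let $\mathcal P(\Delta,\mathcal T)$ be the number of its leaves at or below $\Delta$. A subtree $T\subset\mathcal T$ with these orders is a partition of complexity $\#\mathcal L(\mathcal T)$, whose error is denoted by $\mathcal E(\mathcal T,T)$. Binev grows *ghost trees* $\mathcal T_1\subset\mathcal T_2\subset\cdots$ one subdivision at a time. Assuming (1.1) and the subadditivity

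$$e_1(\Delta)\ge e_1(\Delta')+e_1(\Delta''), \tag{1.2}$$

he obtains subtrees $T_N\subset\mathcal T_N$ with

$$\mathcal E(\mathcal T_N,T_N)\le\frac{2N-1}{N-n+1}\,\sigma_n,\qquad n\le N. \tag{1.3}$$

The cost is of order $\sum_{\Delta\in\mathcal T_N}\mathcal P(\Delta,\mathcal T_N)$, which ranges from $N\log N$ to $N^2$. This algorithm is the coarsening step of the adaptive finite element method in [6]. Later work treats h-refinement on conforming meshes [4] and hp-strategies for graph signals [8]. To our knowledge, (1.3) has remained the best guarantee in the present setting.

We first show that the constant $N/(N-n+1)$, which [2] obtains for h-refinement, is also available for hp-refinement, and that it does not require (1.2).

**Theorem 1.1** *Assume (1.1).*

*(a) There is an incremental algorithm that produces $(\mathcal T_N,T_N)$, with $\#\mathcal L(\mathcal T_N)=N$, at cost $\mathcal O\big(\sum_{\Delta\in\mathcal T_N}\mathcal P(\Delta,\mathcal T_N)\big)$, such that*

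$$\mathcal E(\mathcal T_N,T_N)\le\frac{N}{N-n+1}\,\sigma_n\qquad\text{for all } n\le N. \tag{1.4}$$

*(b) For prescribed $N\ge2$, a partition of complexity at most $N$ with the same error bound can be found with $\mathcal O(N\log N)$ evaluations of local errors and total cost $\mathcal O(N\log^2N)$.*

At $n=N$, both (1.3) and (1.4) lose a factor of order $N$. Our main result removes this loss.

**Theorem 1.2** *Assume (1.1). There are an absolute constant $c$ and a deterministic algorithm that, given $N\ge2$ and $0<\varepsilon\le1$, finds a partition $S$ with*

$$|S|\le N\qquad\text{and}\qquad \mathcal E(S)\le(1+\varepsilon)\,\sigma_N$$

*at cost $\mathcal O\big(N(\varepsilon^{-1}\log N)^c\big)$, uniformly in the local errors.*

For the related tree sparsity problem, nearly linear approximation schemes are known when the whole tree is given as input [1, 10]. Here exponentially many nodes can occur in partitions of complexity $N$, and the difficulty is to decide which of them to inspect. We aim at an almost optimal partition that is *stable*, meaning that a small increase of its error cannot save much complexity. Every part of a stable partition is almost optimal on its own cell. This allows us to pass budgets from a node to its children with almost no growth of their sum.

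Theorem 1.1 is proved in Section 2. Section 3 provides the search procedures, and Section 4 proves Theorem 1.2.

**Remark 1.3** *The exponent $c$ given by our proof is very large, so Theorem 1.2 is a statement about complexity rather than a practical method. Its outputs for different $N$ need not come from nested ghost trees. Section 5 shows that, for deterministic algorithms, serving all budgets up to $N$ at once requires quadratically many evaluations, and attaining $\sigma_N$ exactly requires exponentially many.*

## 2 Near-Best Results for a Greedy hp-Strategy

We keep the ghost trees and the max-min selection rule of [2], but replace the recursively modified errors used there by the ratios $e_p(\Delta)/p$. We also allow the orders to run ahead of the ghost tree.

**Greedy hp-Algorithm.** Start with $\mathcal T_1:=\{\mathcal R\}$. For $j=1,\dots,N$:

(i) choose *trial orders* $p_j(\Delta)\ge\mathcal P(\Delta,\mathcal T_j)$ for $\Delta\in\mathcal T_j$, and call $e_{p_j(\Delta)}(\Delta)/p_j(\Delta)$ the *key* of $\Delta$;

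(ii) let the *priority* of a leaf be the smallest key on the path from $\mathcal R$ to this leaf, both ends included, and let $q_j$ be the largest priority;

(iii) obtain $\mathcal T_{j+1}$ by subdividing a leaf of priority $q_j$.

Every path from the root to a leaf of $\mathcal T_j$ has a first node whose key is at most $q_j$. These nodes, with their trial orders, are the leaves of a partition $S_j$, and

$$\mathcal E(S_j)\le q_j|S_j|. \tag{2.1}$$

If no trial order decreases from step $j$ to step $j+1$, then no key increases, and hence $q_{j+1}\le q_j$.

**Lemma 2.1** *Let $q:=\min_{j\le N}q_j$. For any choice of trial orders, $\sigma_n\ge(N-n+1)q$.*

**Proof.** Put $P(\Delta):=\mathcal P(\Delta,\mathcal T_{N+1})$ on $\mathcal T_{N+1}$ and $P(\Delta):=1$ elsewhere. We claim that

$$e_p(\Delta)\ge q\,(P(\Delta)-p) \tag{2.2}$$

for all $\Delta$ and $p$. Only the case $p<P(\Delta)$ needs proof. Let $j\le N$ be the last step that subdivides a leaf at or below $\Delta$. At this step the key of $\Delta$ is at least $q_j$, and $p_j(\Delta)\ge P(\Delta)-1\ge p$. Therefore

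$$e_p(\Delta)\ge e_{p_j(\Delta)}(\Delta)\ge q\,(P(\Delta)-1),$$

which gives (2.2).

Since $P(\Delta)\le P(\Delta')+P(\Delta'')$, the sum of $P$ over the leaves of any partition is at least $P(\mathcal R)=N+1$. Summing (2.2) over the leaves of an optimal partition proves the lemma. ∎

To save evaluations when $N$ is known, we hand out the unused budget in phases, as is done in distributed threshold counting [7]. Consider a phase that starts at step $M\le N$. Put $D:=N-M$ and $\beta:=D/(4N)$. The phase consists of the steps $M\le j\le M+\lfloor D/4\rfloor$. For $D\ge1$ the next phase has $0\le D'<3D/4$. Thus there are $\mathcal O(\log N)$ phases, and the last one is the single step $j=N$.

Call the nodes of $\mathcal T_M$ *old*. Let $P_0(\Delta):=\mathcal P(\Delta,\mathcal T_M)$ for old nodes and $P_0(\Delta):=1$ for the others. Then $y_j(\Delta):=\mathcal P(\Delta,\mathcal T_j)-P_0(\Delta)$ counts the subdivisions made so far in this phase at or below $\Delta$. Let $\bar y_j(\Delta)$ be the least number of the form $2^i-1$, $i\ge0$, that is at least $\max\{y_j(\Delta),\lfloor\beta P_0(\Delta)\rfloor\}$. Set

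$$p_j(\Delta):=P_0(\Delta)+\bar y_j(\Delta). \tag{2.3}$$

**Lemma 2.2** *With the orders (2.3), $|S_j|\le N$ for all $j\le N$. Trial orders are assigned or changed $\mathcal O(N\log N)$ times in total.*

**Proof.** From $\bar y_j\le2y_j+2\beta P_0$ we get $p_j(\Delta)\le(1+2\beta)\mathcal P(\Delta,\mathcal T_j)+y_j(\Delta)$. Summation over the leaves of $S_j$ gives

$$|S_j|\le j+2\beta j+(j-M)\le M+D/2+D/2=N.$$

The start of a phase requires $\mathcal O(N)$ assignments. At most $D/2$ new nodes receive orders during the phase, and each changes its order $\mathcal O(\log N)$ times. The values of $D$ over all phases sum to at most $4N$.

It remains to count the changes at old nodes in a phase with $D\ge1$. Initially $\bar y_M+1>\beta P_0$, and each change doubles $\bar y_j+1$. So a node with at least $i$ changes has $y_j>2^{i-1}\beta P_0$ at the last step of the phase. The topmost old nodes with at least $i$ changes have disjoint subtrees, and their values $y_j$ sum to at most $D/4=\beta N$. Their values $P_0$ therefore sum to at most $2^{1-i}N$, and their subtrees contain at most $2^{2-i}N$ old nodes. Summing over $i\ge1$ gives at most $4N$ changes per phase. ∎

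**Proof of Theorem 1.1.** (a) Take $p_j(\Delta)=\mathcal P(\Delta,\mathcal T_j)$ and let $T_N$ be the tree of $S_N$. Then $|S_N|=N$ and $q=q_N$, so (2.1) and Lemma 2.1 give (1.4).

For the implementation, store at each leaf its key. At each internal node, store the minimum of its key and the larger of the values stored at its children. Descending always to the child with the larger value leads to a leaf of largest priority. After a subdivision, only this path and the two new leaves need an update. Each update of an existing node $\Delta$ accompanies an increase of $\mathcal P(\Delta,\cdot)$, which gives the stated cost.

(b) Use (2.3). Within a phase the $q_j$ do not increase. It thus suffices to extract $S_j$ at the last step of each phase and to return the one with the smallest $q_j$. The error bound and the number of evaluations follow from (2.1) and Lemmas 2.1 and 2.2.

Two data structures, rebuilt in each phase, account for the other operations. The dynamic trees of Sleator and Tarjan [11] allow one to attach a node, to add a constant to all weights on a path to the root, and to find the smallest weight on such a path, each at cost $\mathcal O(\log N)$. With the weights $\bar y_j-y_j$, they locate the nodes whose orders must change.

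The priorities are kept in a balanced search tree ordered by an Euler tour of $\mathcal T_j$, so that the leaves below a node form an interval. Each vertex of the search tree stores the maximum below it and a pending upper cap. Insertion, finding the maximum, and capping all values in an interval then cost $\mathcal O(\log N)$. New leaves inherit the priority of their parent, and each new or changed key caps the interval of its node. This is correct because keys do not increase within a phase. By Lemma 2.2, the total cost is $\mathcal O(N\log^2N)$. ∎

## 3 Search Strategies on the Tree

This section contains three procedures. Each can be applied with any node in the role of $\mathcal R$. The first optimizes over a given tree. It adapts the heavy path technique used for tree sparsity in [1, 10].

**Lemma 3.1** *Let $H$ be a tree with $M$ nodes, and let $n\in\mathbb N$, $\tau>0$ and $0<\delta\le1$. At cost $M(\delta^{-1}\log(4Mn))^{\mathcal O(1)}$ one can either return a partition with $|S|\le n$ and $\mathcal E(S)\le(1+\delta)\tau$, or report correctly that no partition lying in $H$ has $|S|\le n$ and $\mathcal E(S)\le\tau$.*

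**Proof.** The *labels* are the numbers $\frac{\delta\tau}{3M}(1+\eta)^i\le2\tau$, $i\ge0$, with $\eta$ chosen below. A *record* consists of a set of cells with orders, stored by pointers, together with its complexity and a label bounding its error. A *table* keeps at most one record per label, always one of least complexity.

Let $X\oplus Y$ be the table formed from the records of both $X$ and $Y$. Let $X\otimes Y$ be formed by joining each record of $X$ with each record of $Y$. Here the complexities are added and the sum of the labels is rounded up to a label. The record is discarded if there is no such label. The table $C_\Delta$ contains, for each label $\gamma$, the least $p\le n$ with $e_p(\Delta)\le\gamma$, if there is one. It is found by bisection.

Decompose $H$ into paths by continuing from each node to a child with the larger subtree. Consider one such path $\Delta_1,\dots,\Delta_k$, and suppose that the paths hanging off it have been processed. Put $X_{\{i\}}:=C_{\Delta_i}$. For $i<k$, let $Y_{\{i\}}$ be the final table of the child of $\Delta_i$ off the path, and let $Y_{\{k\}}$ be empty. For an interval of indices $I$ followed immediately by an interval $J$, put

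$$X_{I\cup J}:=X_I\oplus(Y_I\otimes X_J),\qquad Y_{I\cup J}:=Y_I\otimes Y_J.$$

Balanced merging produces $X_{\{1,\dots,k\}}$, which is the final table of $\Delta_1$. Without rounding and discarding, these rules would list all partitions lying in $H$, since a partition of $\Delta_1$ has exactly one leaf on the path.

There are $\mathcal O(M)$ table operations. A path from the root meets $\mathcal O(\log(4M))$ of our paths, so the roundings are nested to depth at most $d=\mathcal O(\log^2(4M))$. Take $\eta:=\delta/(4d)$. By induction over the operations, a partition in $H$ with $|S|\le n$ and $\mathcal E(S)\le\tau$ is matched by a final record of no larger complexity whose label is at most $(1+\eta)^d(1+\delta/3)\tau\le(1+\delta)\tau$. The intermediate labels obey the same bound, so none of them overflows. ∎

The second procedure concerns the penalized error familiar from cost-complexity pruning [5]. For $\theta>0$, let

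$$V(\Delta):=\min\{|S|+\theta\,\mathcal E(S):\ S\text{ is a partition of }\Delta\}.$$

**Lemma 3.2** *For $L\ge1$ there is a function $\tilde V$ with $V\le\tilde V\le(1+1/L)V$ such that, for any $\beta\ge1$, the number $v=\min\{\tilde V(\Delta),\beta\}$ can be computed at cost $\mathcal O(vL\log(2\beta))$.*

**Proof.** Define $\tilde V$ like $V$, but allow only the orders $\lfloor(1+1/L)^i\rfloor$, $i\ge0$. Rounding orders up and using (1.1) gives the two inequalities. Let $U(\Delta)$ be the minimum of $p+\theta e_p(\Delta)$ over the allowed orders. Then

$$\tilde V(\Delta)=\min\{U(\Delta),\tilde V(\Delta')+\tilde V(\Delta'')\}\ge1.$$

On input $(\Delta,\beta)$, compute $\beta_1:=\min\{\beta,U(\Delta)\}$, which involves only orders $p\le\beta$. If $\beta_1\le2$, return $\beta_1$. Otherwise obtain $v'$ from the input $(\Delta',\beta_1-1)$, then $v''$ from $(\Delta'',\beta_1-v')$, and return $v'+v''$.

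The second argument stays at least $1$ and drops by at least $1$, so the recursion terminates. By induction, $v'+v''=\min\{\beta_1,\tilde V(\Delta')+\tilde V(\Delta'')\}$, as one checks separately for $v'=\beta_1-1$ and $v'=\tilde V(\Delta')$. The result $v$ is the sum of the values of the terminal calls, each of which is at least $1$. Hence there are fewer than $2v$ calls. ∎

The third procedure selects the nodes to be inspected. Its data are integers $K,m\ge1$, numbers $\lambda\ge1$ and $B\ge\xi\ge1$, and for each node a nonincreasing *profile*

$$f_\Delta:\{0,\dots,K-1\}\to[1,\infty].$$

The value $f_\Delta(k)$ plays the role of the size needed on $\Delta$ at error level $k$. A tree whose nodes carry *sizes* $x(\Delta)$ and *levels* $\kappa(\Delta)\in\{0,\dots,K-1\}$ is *admissible* if $x(\mathcal R)\le B$ and

$$x(\Delta)=x(\Delta')+x(\Delta''),\quad \kappa(\Delta)\ge\kappa(\Delta')+\kappa(\Delta'')\quad\text{at internal nodes}, \tag{3.1}$$

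$$x(\Delta)\ge f_\Delta(\kappa(\Delta))\quad\text{at all nodes}, \tag{3.2}$$

$$x(\Delta)\le\lambda f_\Delta(\lfloor\kappa(\Delta)/m\rfloor)\quad\text{whenever }x(\Delta)\ge\xi. \tag{3.3}$$

**Lemma 3.3** *Let $\Lambda:=\lambda m\le64$. Suppose that the function $\min\{f_\Delta,\beta\}$ can be computed at cost $Q\beta$ for all $\Delta$ and $1\le\beta\le2KB$. Put*

$$a:=\frac1{\log_2(1+1/\Lambda)},\qquad W:=KB\,(KB/\xi)^{a-1}\log(2KB).$$

*At cost $\mathcal O((Q+K^2)W)$ one can construct a tree $H$ such that every node of size at least $\xi$ of every admissible tree is an internal node of $H$, and*

$$\sum_{\ell\in\mathcal L(H)}\min\{\xi,f_\ell(0)\}=\mathcal O(W). \tag{3.4}$$

Note that $1\le a=1+\mathcal O(\Lambda-1)$.

**Proof.** Each node that we create receives a nonincreasing *budget* $g_\Delta:\{0,\dots,K-1\}\to[0,\infty)$. We ensure that

$$x(\Delta)\le g_\Delta(\kappa(\Delta)) \tag{3.5}$$

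in every admissible tree that contains $\Delta$ with $x(\Delta)\ge\xi$. The root receives the constant $B$. A node is subdivided exactly when $g_\Delta(0)\ge\xi$. Since sizes decrease down the tree, (3.5) implies the claim about internal nodes.

Consider a subdivided node with budget $g$ and *area* $A:=\sum_kg(k)$. For a child $\nabla$ define

$$v(\nabla):=\sum_k\min\{g(k),f_\nabla(k)\}\in[1,A],$$

$$g^+_\nabla(k):=\min\{g(k),\lambda f_\nabla(\lfloor k/m\rfloor)\},\qquad g^-_\nabla(k):=\max_{0\le i<K-k}\big(g(k+i)-f_\nabla(i)\big)_+.$$

Both functions are nonincreasing, and both are unchanged if $f_\nabla$ is replaced by $\min\{g,f_\nabla\}$. By (3.1) and (3.3), $g^+_\nabla$ satisfies (3.5) as a budget for $\nabla$. The function $g^-_\nabla$ satisfies (3.5) as a budget for the sibling $\bar\nabla$, because (3.1) and (3.2) give

$$x(\bar\nabla)\le g\big(\kappa(\bar\nabla)+\kappa(\nabla)\big)-f_\nabla(\kappa(\nabla)).$$

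Their areas satisfy

$$\sum_kg^+_\nabla(k)\le\Lambda v(\nabla),\qquad \sum_kg^-_\nabla(k)\le A-v(\nabla). \tag{3.6}$$

The first bound follows from $g^+_\nabla(k)\le\lambda\min\{g,f_\nabla\}(\lfloor k/m\rfloor)$. For the second, let $i$ attain the maximum defining $g^-_\nabla(k)$. By monotonicity, $(g(l)-f_\nabla(l))_+\ge g^-_\nabla(k)$ for the $k+1$ indices $l=i,\dots,i+k$. Thus $g^-_\nabla(k)$ is at most the $(k+1)$st largest of the $K$ numbers $(g(l)-f_\nabla(l))_+$, whose sum is $A-v(\nabla)$. (This second bound is a monomial case of Gerstenhaber's dimension bound for two commuting matrices [9].)

Call a child $\nabla$ with the smaller value $v:=v(\nabla)$ the *first* child. The second child $\bar\nabla$ receives $g^-_\nabla$. The first child receives $g^+_\nabla$ if $v\le A/(1+\Lambda)$, and $g^-_{\bar\nabla}$ otherwise. Put $\mu:=\min\{v,A/(1+\Lambda)\}$, so that $1\le v\le65\mu$. By (3.6), in both cases the first child has area at most $\Lambda\mu$ and the second has area at most $A-\mu$. Since $\Lambda\mu\le A-\mu$, the construction terminates.

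To find the first child, compute $\sum_k\min\{g(k),f_\nabla(k),\beta\}$ for both children and $\beta=2,4,\dots$, until one of the sums is less than $\beta$. A sum less than $\beta$ equals $v(\nabla)$ and reveals $\min\{g,f_\nabla\}$. Any other sum certifies $v(\nabla)\ge\beta$. We therefore stop with $\beta\le2v$. If $v>A/(1+\Lambda)$, we also compute $\min\{g,f_{\bar\nabla}\}$, using $\beta=g(0)\le A$. Altogether the subdivision costs $\mathcal O((Q+K^2)\mu)$.

It remains to sum the numbers $\mu$. We have

$$(\Lambda\mu)^a+(A-\mu)^a\le A^a, \tag{3.7}$$

since the left side is convex in $\mu$ and equality holds at $\mu=0$ and $\mu=A/(1+\Lambda)$. Split $H$ into *chains* that start at the root or at a first child and follow second children down to a leaf. Along a chain with initial area $A_0$, the numbers $\mu$ sum to at most $A_0$. Call a chain *active* if it contains an internal node. Then $A_0\ge\xi$.

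The *generation* of a chain is the number of first children on the path from the root to its start. The starting nodes of generation $j$ have disjoint subtrees, so (3.7) gives $\sum A_0^a\le(KB)^a$ within this generation. Each of them has $A_0\le(\Lambda/(1+\Lambda))^jKB$, so only $\mathcal O(\log(2KB))$ generations contain active chains. Using $A_0\le\xi^{1-a}A_0^a$, we obtain

$$\sum\mu\le\sum_{\text{active chains}}A_0=\mathcal O(W).$$

This proves the bound on the cost. In (3.4), a leaf that is a first child contributes at most the value $v\le65\mu$ of its parent. Every other leaf ends an active chain and contributes at most $\xi\le A_0$. ∎

## 4 An Approximation Scheme for hp-Refinements

For $s>0$, a partition $S$ is *$s$-stable* if

$$|S|-|S'|\le s\big(\exp(\mathcal E(S')-\mathcal E(S))-1\big)\qquad\text{for all partitions }S'. \tag{4.1}$$

This notion depends on the scale of the errors, which we choose in each application. By additivity, every $S_\Delta$ inherits (4.1) with respect to the partitions of $\Delta$.

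For $\alpha>1$, an *$\alpha$-test* is a deterministic procedure with input $(\Delta,\nu,\tau)$, where $\nu\ge1$ and $\tau>0$. It accepts if some partition of $\Delta$ has complexity at most $\nu$ and error at most $\tau$. It rejects if none has complexity at most $\alpha\nu$ and error at most $\alpha\tau$. In the remaining cases it may give either answer.

Theorem 1.1(b) provides a $2$-test of cost $\mathcal O(\nu\log^2(4\nu))$: run it on $\Delta$ with $N=2\lfloor\nu\rfloor$, and accept if the resulting error is at most $2\tau$. We apply the next proposition twice. The first application turns this coarse test into an accurate one, and the second proves Theorem 1.2.

**Proposition 4.1** *Let $L\ge16$ be an integer, $1\le b\le2^L$ and $1/L\le s_0\le b$. Assume that either*

*(a) $s_0\ge b/L$, or*

*(b) a $(1+L^{-4})$-test of cost $\nu(L\log(4\nu))^{\mathcal O(1)}$ is available.*

*Then at cost $bL^{\mathcal O(1)}$ one can construct a tree that contains every partition $S$ with $|S|\le b$ and $\mathcal E(S)\le L-1$ that is $s$-stable for some $s\in[s_0,b]$.*

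**Proof.** We construct a tree for each of the $\mathcal O(L^2)$ numbers $\theta=s_0(1+1/L)^i\le b$, $i\ge0$, and take the union. So fix $\theta$, and consider any $S$ as in the statement with $\theta\le s\le(1+1/L)\theta$. For a partition $S'$ of any node, put

$$x(S'):=|S'|+\theta\,\mathcal E(S')/L,\qquad z(S'):=|S'|+\theta\,\mathcal E(S').$$

Then $1\le x\le z\le Lx$ and $x(S)\le2b$.

*Step 1: consequences of stability.* Let $\Delta$ be a node of $S$, let $S'$ be a partition of $\Delta$, and put $t:=\mathcal E(S')-\mathcal E(S_\Delta)\ge1-L$. Then

$$x(S_\Delta)\le x(S')+2\theta t_+\qquad\text{if }t\le1, \tag{4.2}$$

$$z(S_\Delta)\le z(S')+3\theta|t|/L\qquad\text{if }|t|\le1/L. \tag{4.3}$$

Indeed, for $t\le0$ we have $s(\exp t-1)\le st/(1-t)\le\theta t/L$. For $0\le t\le1$ we have $s(\exp t-1)\le2\theta t$. Together with (4.1), these give (4.2). For $|t|\le1/L$ we have $s(\exp t-1)\le st+st^2\le\theta t+3\theta|t|/L$, which gives (4.3).

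*Step 2: the large parts of $S$.* In case (a), use the $2$-test and put $\alpha:=2$, $m:=4$. In case (b), use the given test and put $\alpha:=1+L^{-4}$, $m:=1$. In both cases let

$$K:=L^4,\qquad B:=2b,\qquad \xi:=\max\{1,\theta/L^2\},\qquad \lambda:=\frac{\alpha^3}{1-8/L}.$$

Then $\lambda m\le64$. We use the grids $\nu\in\{\alpha^i\}_{i\ge0}$ and $\tau\in\{\tau_0\alpha^i\}_{i\ge0}$, where $\tau_0:=1/(bL^3)$. Let $F_\Delta(k)$ be the minimum of $\nu+\theta\tau/L$ over the grid pairs for which $\tau\le\alpha(k+1)L^{-3}$ and the test accepts $(\Delta,\nu,\tau)$, with $\min\emptyset=\infty$. Define

$$f_\Delta(k):=\max\{1,F_\Delta(k)/\alpha^2\}.$$

This profile is nonincreasing. Computing $\min\{f_\Delta,\beta\}$ involves only pairs with $\nu\le4\beta$ and $\tau\le2L$. For $\beta\le2KB$ there are $L^{\mathcal O(1)}$ such pairs, and $\log(4\nu)=\mathcal O(L)$. Hence we may take $Q=L^{\mathcal O(1)}$ in Lemma 3.3.

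If $f_\Delta(k)<\infty$, the defining property of the test yields a partition $S'$ of $\Delta$ with

$$x(S')\le\alpha^3f_\Delta(k),\qquad \mathcal E(S')\le\alpha^2(k+1)L^{-3}. \tag{4.4}$$

We claim that the tree of $S$ is admissible with sizes $x(S_\Delta)$ and levels $\kappa(\Delta):=\lfloor L^3\mathcal E(S_\Delta)\rfloor<K$. Condition (3.1) is clear.

For (3.2), round $|S_\Delta|$ and $\mathcal E(S_\Delta)$ up to grid values $\nu$ and $\tau$. This pair is accepted, and $\tau\le\max\{\alpha\mathcal E(S_\Delta),\tau_0\}\le\alpha(\kappa(\Delta)+1)L^{-3}$. Since $\theta\tau_0/L\le L^{-4}\le\alpha-1$,

$$F_\Delta(\kappa(\Delta))\le\alpha x(S_\Delta)+\alpha-1\le\alpha^2x(S_\Delta),$$

and (3.2) follows.

For (3.3), let $x(S_\Delta)\ge\xi$ and $k:=\lfloor\kappa(\Delta)/m\rfloor$. We may assume $f_\Delta(k)<\infty$. In both cases $\alpha^2(k+1)\le\kappa(\Delta)+4$, where in case (b) we use $\alpha^2\le1+3/K$. Thus the partition in (4.4) has $t\le4L^{-3}$, and (4.2) gives

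$$x(S_\Delta)\le\alpha^3f_\Delta(k)+8\theta L^{-3}\le\alpha^3f_\Delta(k)+8x(S_\Delta)/L.$$

This is (3.3).

Let $H$ be the tree given by Lemma 3.3. In case (a), $KB/\xi\le2L^7$ and $a=\mathcal O(1)$. In case (b), $a-1=\mathcal O(1/L)$ and $\log(KB)=\mathcal O(L)$. In either case, both $W$ and the cost of constructing $H$ are bounded by $bL^{\mathcal O(1)}$.

*Step 3: the small parts of $S$.* Suppose that a leaf $\ell$ of $H$ is a node of $S$. Then $1\le x(S_\ell)<\xi$, so $\xi=\theta/L^2$. Every node $\Delta$ of $S_\ell$ therefore has $z(S_\Delta)\le L\xi=\theta/L$. If $S'$ attains $V(\Delta)$, then

$$\theta|t|\le\max\{z(S'),z(S_\Delta)\}=z(S_\Delta)\le\theta/L.$$

So (4.3) applies and yields

$$V(\Delta)\le z(S_\Delta)\le\frac{V(\Delta)}{1-3/L}. \tag{4.5}$$

For every leaf $\ell$ of $H$, compute $B_\ell:=\min\{L\xi,2\tilde V(\ell)\}$ by Lemma 3.2. Apply Lemma 3.3 again, now with root $\ell$, one level, $m=1$, threshold $1$ and size bound $B_\ell$. Use the profiles $\max\{1,\tilde V(\Delta)/(1+1/L)\}$ and $\lambda=(1+1/L)/(1-3/L)$. Attach the resulting tree to $H$ at $\ell$.

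If $\ell$ is a node of $S$, then (4.5) shows that $S_\ell$, with sizes $z(S_\Delta)$ and levels $0$, is admissible for these data. Hence $S$ lies in the extended tree.

In this application $a-1=\mathcal O(1/L)$, $\log(2B_\ell)=\mathcal O(L)$ and $Q=\mathcal O(L^2)$. The work at $\ell$ is thus $B_\ell L^{\mathcal O(1)}$. For the profile $f_\ell$ of Step 2, (4.4) gives $V(\ell)\le8Lf_\ell(0)$. Consequently $B_\ell\le32L\min\{\xi,f_\ell(0)\}$, and (3.4) bounds the total work by $bL^{\mathcal O(1)}$. ∎

**Lemma 4.2** *For $0<\delta\le1$ there is a $(1+\delta)$-test of cost $\nu(\delta^{-1}\log(4\nu))^{\mathcal O(1)}$.*

**Proof.** Take the given node as the root, and rescale the errors so that $\tau=r:=12/\delta^2$. Put

$$b:=3\nu,\qquad L:=\lceil\max\{6r/\delta,\log_2b\}\rceil,\qquad s_0:=b/L.$$

Construct a tree by Proposition 4.1(a). Apply Lemma 3.1 to it with budget $\lfloor(1+\delta)\nu\rfloor$, tolerance $(1+\delta/3)r$ and accuracy $\delta/3$. Accept if a partition is returned. Such a partition has complexity at most $(1+\delta)\nu$ and error at most $(1+\delta)r$, and the cost is as stated.

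Now suppose that some partition has complexity at most $\nu$ and error at most $r$. Let

$$\phi(E):=\frac{\delta\nu}{2}\Big(\frac Er+\exp(E-r)\Big),$$

and let $S$ minimize $|S|+\phi(\mathcal E(S))$. A minimizer exists because only finitely many partitions have complexity below any given bound. The minimum is at most $\nu+\phi(r)=(1+\delta)\nu$. With $E:=\mathcal E(S)$, it follows that

$$|S|\le(1+\delta)\nu,\qquad E\le r+\ln(4/\delta)\le(1+\delta/3)r\le L-1.$$

It also follows that $s:=\phi'(E)$ lies in $[\delta\nu/(2r),3\nu]\subset[s_0,b]$. For any $S'$, with $t:=\mathcal E(S')-E$, minimality and $t\le\exp t-1$ give

$$|S|-|S'|\le\phi(E+t)-\phi(E)\le s(\exp t-1).$$

So $S$ is $s$-stable and lies in the constructed tree, and the test accepts. ∎

**Proof of Theorem 1.2.** Theorem 1.1(b) gives a partition of complexity at most $N$ whose error $E_0$ satisfies $\sigma_N\le E_0\le N\sigma_N$. If $E_0=0$, return it. Otherwise put

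$$\delta:=\varepsilon/7,\qquad r:=\lceil\log_2N\rceil/\delta,\qquad L:=\max\{16,\lceil2r\rceil+1\}.$$

Consider the $\mathcal O(\delta^{-1}\log N)$ numbers $\tau=E_0(1+\delta)^{-i}\ge E_0/N$, $i\ge0$. For each of them, rescale the errors so that $\tau$ becomes $r$. Construct a tree by Proposition 4.1(b) with $b=N$ and $s_0=1$, using the test of Lemma 4.2 with accuracy $L^{-4}$. Then apply Lemma 3.1 with budget $N$, tolerance $(1+\delta)r$ and accuracy $\delta$. Return the best partition obtained. The total cost is $NL^{\mathcal O(1)}$.

One of the numbers $\tau$ satisfies $\sigma_N\le\tau\le(1+\delta)\sigma_N$. In the corresponding scale, let $S$ minimize

$$\mathcal E(S)-\ln(N+1-|S|)$$

over the partitions with $|S|\le N$. Comparison with an optimal partition gives

$$\mathcal E(S)\le r+\ln N\le(1+\delta)r\le L-1.$$

Moreover, $S$ is $s$-stable for $s:=N+1-|S|\in[1,N]$. Indeed, (4.1) is then equivalent to

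$$N+1-|S'|\le s\exp(\mathcal E(S')-\mathcal E(S)).$$

This holds by minimality if $|S'|\le N$, and it is trivial otherwise.

Hence $S$ lies in the constructed tree, and Lemma 3.1 returns a partition of complexity at most $N$. In the original scale, its error is at most $(1+\delta)^2\tau\le(1+\delta)^3\sigma_N\le(1+\varepsilon)\sigma_N$. ∎

## 5 Lower Bounds for hp-Algorithms

The following examples satisfy both (1.1) and (1.2), so they also apply in the setting of [2].

**Proposition 5.1** *Consider deterministic algorithms for local errors satisfying (1.1) and (1.2), and fix $N$.*

*(a) Suppose that $\mathcal T_{j+1}$ is always chosen using only local errors at nodes of $\mathcal T_j$. Then, for some local errors, every partition lying in $\mathcal T_N$ has a positive error that is at least $\frac{N}{N-n+2\sqrt N+1}\,\sigma_n$ for all $n\le N$.*

*(b) Let $C\ge1$, possibly depending on $N$. Producing partitions with $|S_j|\le j$ and $\mathcal E(S_j)\le C\sigma_j$ for all $j\le N$ requires $N(N-1)/2$ evaluations in the worst case. Producing $S_N$ alone requires $N-1$.*

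*(c) Let $1\le d<N$ be an integer and $0\le\varepsilon\le2^{-d}$. Producing $S$ with $|S|\le N$ and $\mathcal E(S)\le(1+\varepsilon)\sigma_N$ requires $2^d-N$ evaluations in the worst case.*

**Proof.** (a) Fix a tree $F$ with $m:=\lceil\sqrt N\rceil$ leaves $\ell_i$, and an infinite ray from the root through each $\ell_i$. Let $e_p(\Delta)$ be the number of rays through $\Delta$. Run the algorithm up to $\mathcal T_N$, and then set all errors outside $\mathcal T_N$ to zero. The run is unchanged, and every partition lying in $\mathcal T_N$ has error $m$.

Let $d_i$ be the number of nodes of $\mathcal T_N$ on the $i$th ray at or below $\ell_i$. There are at least $d_i$ leaves of $\mathcal T_N$ at or below $\ell_i$, so $\sum_id_i\le N$. Starting from $F$, subdivide these nodes on the $k$ rays with the smallest $d_i$. With all orders equal to $1$, this gives complexity at most $m+kN/m$ and error at most $m-k$. For $n\ge m$, the choice $k=\lfloor m(n-m)/N\rfloor$ yields

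$$\sigma_n\le\frac mN\Big(N-n+m+\frac Nm\Big)\le\frac mN\,(N-n+2\sqrt N+1).$$

For $n<m$, the bound $\sigma_n\le m$ suffices.

(b) Fix a ray $\Delta_0=\mathcal R,\Delta_1,\dots$ and $0<\omega<1/C$. Put $e_p(\Delta_i):=\omega^{i+p}$, and let all other errors vanish. Then $\sigma_j=\omega^j$. Lowering any one of the $j$ values with $i+p=j$ to $\omega^{j+1}$ preserves (1.1) and (1.2), and it lowers $\sigma_j$ to $\omega^{j+1}$. Hence each of these values must be evaluated or used in $S_j$. Since $S_j$ uses at most one of them, at least $j-1$ are evaluated. Both claims follow.

(c) Let $e_p(\Delta):=2^{-i}$ at depth $i$, so that every partition has error $1$. Setting the errors to zero at and below one node of depth $d$ gives $(1+\varepsilon)\sigma_N\le(1+\varepsilon)(1-2^{-d})<1$. Each of these $2^d$ subtrees must therefore contain an evaluated node or one of the at most $N$ leaves of $S$. ∎

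**Remark 5.2** *By (a), the constant in (1.4) is asymptotically optimal as $(N-n)/\sqrt N\to\infty$ among deterministic algorithms that, like those of [2] and Theorem 1.1(a), do not look beyond the current ghost tree. By (b), the dependence on $N$ of the costs in Theorems 1.1(b) and 1.2 is optimal for deterministic algorithms up to powers of $\log N$.*
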